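# An Augmented Lagrangian Trust Region Method with a Bi-Object Strategy: Global Convergence beyond the Error Bound Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a variant of the bi-object augmented Lagrangian trust region method of Kou, Chen, Dai and Han for equality constrained optimization. The variant uses exact second derivatives, and its iterates are assumed to be bounded. The original convergence theorem allows a feasible limit point to be nonstationary whenever the constraint gradients are linearly dependent. We replace linear independence by a curvature condition that is strictly weaker than the local error bound and does not imply the Abadie constraint qualification. For $C^2$ subanalytic data, every feasible limit point of the feasibility iterations that satisfies this condition is a KKT point, and the corresponding multiplier estimates are bounded. A stricter condition, still weaker than the error bound, suffices for arbitrary $C^2$ data. For subanalytic data the result covers switching constraints with independent factors. It also covers every point of corank one at which the reduced constraint Hessian is indefinite, which is best possible among conditions on the first two derivatives at such points.

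*Mathematics subject classification:* 90C30, 65K05, 90C46.

*Key words:* Augmented Lagrangian function; Bi-object strategy; Constraint qualification; Subanalytic function; Global convergence.

## 1. Introduction

Augmented Lagrangian (AL) methods, which go back to Hestenes [16] and Powell [20], are often used for problems with degenerate constraints. Niu and Yuan [19] and Wang and Yuan [23] compute their steps from a quadratic model of the AL function in a ball, so the linearized constraints need not be consistent. Kou, Chen, Dai and Han [18] combine this subproblem with the bi-object strategy of Chen and Dai [10], in which a step is judged either by the objective or by the constraint violation. Their Theorems 4.1–4.3 concern the limit points of the feasibility iterations, or of all iterations if there are finitely many of the former. Such a point is an infeasible stationary point, a KKT point, or a point where the linear independence constraint qualification (LICQ) fails.

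For safeguarded AL methods the last alternative has been narrowed considerably. LICQ can be replaced by the cone continuity property [6] or by the local error bound. Andreani, Haeser, Prado and Secchin [4] show that the error bound is the weakest constraint qualification that keeps the multipliers of the first-order method bounded. Both conditions imply the Abadie constraint qualification, which says that the tangent cone equals its linearization. Second-order AL methods are analyzed in [2, 3, 5], mainly in order to obtain second-order conditions at the limit.

For equality constraints, the Abadie condition excludes crossings and conical points of the feasible set. Consider

$$
\min\ (x_1-1)^2+(x_2-1)^2\qquad \text{s.t.}\quad x_1x_2=0. \tag{1.1}
$$

The origin is not a KKT point, and the objective decreases along two feasible rays that start there. Run the method of [18] from a point with $x_1=x_2$, using identity model Hessians and least-norm feasibility steps. By symmetry it stays on that line, whose only feasible point is the origin. Second derivatives reveal the saddle in this example, but in general they are not enough. For the same constraint, points whose first- and second-order residuals tend to zero can converge to a non-KKT point (Example 5.3).

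We show that this failure disappears for subanalytic data if both residuals are of the order of the constraint violation. We then construct a bi-object method whose switching rule enforces this accuracy. Assuming bounded iterates and exact second derivatives, we prove the three alternatives of [18] with LICQ replaced by a *curvature constraint qualification* (CCQ).

To describe the scope of the result, let $r$ be the number of constraints minus the rank of their Jacobian at a feasible limit point of the feasibility iterations. Call a vector $\mu\ne0$ an *abnormal multiplier* if it combines the constraint gradients to zero. The limit point is a KKT point in each of the following situations.

1. The data are $C^2$ and the local error bound holds.
2. The data are $C^2$ and, for every abnormal multiplier, the corresponding combination of constraint Hessians has more than $r$ negative eigenvalues on the null space of the Jacobian.
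3. The data are $C^2$ and subanalytic, and each such combination has at least $r$ negative eigenvalues on that space.
4. The data are $C^2$ and subanalytic, and the constraints split into independent blocks of the preceding kinds, in the sense of Lemma 4.2.

The first case is known for safeguarded AL methods [4]. The second adapts the penalty argument behind Arutyunov's index estimates for abnormal minimizers [9]. The last two are the main contribution. The eigenvalue condition in the third case is Agrachev's condition for local openness of a map [1, Chapter 20]. To our knowledge, it has not been used to prove convergence of an AL method.

The same argument gives strong stationarity for a second-order AL method on subanalytic complementarity problems, under MPCC-LICQ and with tolerances of the order of the reciprocal penalty parameter. For second-order AL and regularization methods, the known conclusion without further nondegeneracy or boundedness assumptions is the weaker M-stationarity [7, 21]. Methods designed for complementarity constraints can reach strong stationarity by other means [8], and the importance of tolerances for these problems was stressed in [17].

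Section 2 presents the algorithm, and Section 3 shows that its iterations are well defined. Section 4 contains the convergence theory. Section 5 gives examples that show the reach and the limits of the results.

## 2. The Algorithm

We consider

$$
\min\ f(x)\qquad\text{s.t.}\quad c(x)=0, \tag{2.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Norms are Euclidean. Write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$, and

$$
v=\tfrac12\|c\|^2,\qquad a=\nabla v=Ac,\qquad L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad \Phi(x,\lambda,\sigma)=L(x,\lambda)+\sigma v(x).
$$

Derivatives of $L$ and $\Phi$ are taken with respect to $x$, and a subscript $k$ denotes evaluation at iteration $k$. A point with $v>0$ and $a=0$ is an *infeasible stationary point*. A feasible point with $g\in\operatorname{range}A$ is a *KKT point*.

As in [15, 18], the method maintains a bound $V_k\ge v_k$. Put

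$$
\epsilon_k=\delta\sqrt{V_k},\qquad \tilde g_k=g_k-A_k\lambda_k,
$$

where $\delta>0$ is a constant. If $x_k$ is not an infeasible stationary point, the penalty parameter $\sigma_k$ and a subspace $T_k$ are chosen as follows.

- **Case I:** $v_k\le V_k/2$. Set $\sigma_k=0$ and $T_k=\mathbb R^n$.
- **Case II:** $v_k>V_k/2$ and $\tilde g_k^Ta_k>\epsilon_k\|a_k\|$. Set $\sigma_k=0$ and $T_k=\mathbb R^n$.
- **Case III:** otherwise. Set $\sigma_k=\max\{0,-\tilde g_k^Ta_k\}/\|a_k\|^2$ and $T_k=a_k^\perp$.

With the multiplier estimate $\hat\lambda_k=\lambda_k-\sigma_kc_k$, the gradient and Hessian of $\Phi(\cdot,\lambda_k,\sigma_k)$ at $x_k$ are

$$
e_k=g_k-A_k\hat\lambda_k,\qquad H_k=\nabla^2L(x_k,\hat\lambda_k)+\sigma_kA_kA_k^T. \tag{2.2}
$$

Let $P_k$ be the orthogonal projector onto $T_k$. The switching test is

$$
\|P_ke_k\|\le\epsilon_k\qquad\text{and}\qquad d^TH_kd\ge-\epsilon_k\|d\|^2\quad\text{for all }d\in T_k. \tag{2.3}
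$$

If (2.3) fails, the iteration is of *$f$-type*. We compute a global solution $d_k$ of

$$
\min\ q_k(d):=e_k^Td+\tfrac12d^TH_kd\qquad\text{s.t.}\quad d\in T_k,\ \ \|d\|\le\Delta, \tag{2.4}
$$

and set $\pi_k=-q_k(d_k)$. In an orthonormal basis of $T_k$, this is an ordinary trust region subproblem. The trial step is $s_k=d_k-\nu_ka_k$, where

$$
\nu_k=\begin{cases}
0&\text{in Case I},\\
2\Delta/\|a_k\|&\text{in Case II},\\
\zeta_k/\|a_k\|^2&\text{in Case III with }\sigma_k>0,\\
|\zeta_k|/\|a_k\|^2&\text{in Case III with }\sigma_k=0,
\end{cases}
\qquad
\zeta_k=\tfrac12d_k^T\nabla^2v(x_k)d_k+\frac{\pi_k}{2(1+\sigma_k)}. \tag{2.5}
$$

It is accepted if

$$
L(x_k,\lambda_k)-L(x_k+s_k,\lambda_k)\ge\eta\pi_k\qquad\text{and}\qquad v(x_k+s_k)\le V_k. \tag{2.6}
$$

If (2.3) holds, the iteration is of *$c$-type*. The trial step $s_k$ solves

$$
\min\ m_k(s):=\tfrac12\|c_k+A_k^Ts\|^2\qquad\text{s.t.}\quad\|s\|\le\Delta, \tag{2.7}
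$$

with $s_k=0$ if $v_k=0$. It is accepted if

$$
v_k-v(x_k+s_k)\ge\eta\,\big(m_k(0)-m_k(s_k)\big), \tag{2.8}
$$

and the bound is then updated by the rule of [15, 18]:

$$
V_{k+1}=\max\{\beta_1V_k,\ v_{k+1}+\beta_2(v_k-v_{k+1})\}. \tag{2.9}
$$

**Algorithm 2.1.**

*Initialization.* Choose $x_0$, a compact set $\Lambda\subset\mathbb R^m$, a vector $\lambda_0\in\Lambda$, and $V_0>0$ with $V_0\ge v(x_0)$. Choose $\delta>0$, $\eta\in(0,\frac12)$, $\gamma,\beta_1,\beta_2\in(0,1)$ and $0<\Delta_{\min}\le\Delta_{\max}$.

*For* $k=0,1,2,\dots$:

1. If $v_k>0$ and $a_k=0$, stop. Otherwise determine $\sigma_k$ and $T_k$, and choose $\Delta\in[\Delta_{\min},\Delta_{\max}]$.
2. If (2.3) fails, compute $s_k$ from (2.4)–(2.5), replacing $\Delta$ by $\gamma\Delta$ and recomputing until (2.6) holds. Set $x_{k+1}=x_k+s_k$, $V_{k+1}=V_k$ and $\lambda_{k+1}=\lambda_k$.
3. If (2.3) holds, compute $s_k$ from (2.7), replacing $\Delta$ by $\gamma\Delta$ and recomputing until (2.8) holds. Set $x_{k+1}=x_k+s_k$, define $V_{k+1}$ by (2.9), and choose $\lambda_{k+1}\in\Lambda$.

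**Remark 2.1.** A natural choice of $\lambda_{k+1}$ in Step 3 is a point of $\Lambda$ nearest to $\hat\lambda_k$. With $\Lambda=\{0\}$, the two acceptance criteria involve only the values of $f$ and $v$, as in [18]. Using the Lagrangian in place of $f$ follows Ulbrich [22].

**Remark 2.2.** Algorithm 2.1 differs from the method of [18] in its switching test, its choice of $\sigma_k$ and $\lambda_k$, and its $f$-type step. It also needs exact Hessians, whereas [18] permits any bounded model matrices. The sequence $\{\sigma_k\}$ need not be monotone. We shall bound $\hat\lambda_k$, but we do not claim that $\sigma_k$ is bounded.

## 3. Well Definedness

The following assumption is in force whenever Algorithm 2.1 is discussed.

**Assumption A.**

- A1. The functions $f$ and $c$ are of class $C^2$ on $\mathbb R^n$.
- A2. The iterates lie in a compact set $\Omega$.

We use two standard estimates [11, Chapter 6]. The minimum of $b^Td+\frac12d^TBd$ over $\|d\|\le\Delta$ is at most

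$$
-\tfrac12\|b\|\min\Big\{\Delta,\frac{\|b\|}{1+\|B\|}\Big\},\qquad\text{and also at most}\qquad \tfrac12\lambda_{\min}(B)\Delta^2. \tag{3.1}
$$

**Lemma 3.1.** *For all $k$, we have $v_k\le V_k$ and $0<V_{k+1}\le V_k$.*

*Proof.* We use induction. For an $f$-type iteration the claim follows from (2.6). For a $c$-type iteration, (2.8) gives $v_{k+1}\le v_k$, so the second entry in (2.9) lies in $[v_{k+1},v_k]$. □

**Lemma 3.2.** *Fix $\lambda\in\Lambda$ and $V>0$, and put $\epsilon=\delta\sqrt V$. Suppose that $\bar x$ is not an infeasible stationary point. Then there are a neighborhood $U$ of $\bar x$ and $\bar\Delta>0$ with the following property. At every $f$-type iteration with $x_k\in U$, $\lambda_k=\lambda$ and $V_k=V$, each radius $\Delta\le\bar\Delta$ gives $\pi_k\ge\frac12\epsilon\Delta^2$ and a step satisfying (2.6).*

*Proof.* If $v(\bar x)=0$, take a compact neighborhood $U$ on which $v\le V/2$, so that only Case I occurs. Otherwise $a(\bar x)\ne0$, and we take a compact neighborhood on which $a\neq0$. In either case $\sigma_k$, $e_k$ and $H_k$ are bounded for $x_k\in U$. We omit the index $k$. All estimates below are uniform on $U$ as $\Delta\to0$.

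Since (2.3) fails, (3.1) gives $\frac12\epsilon\Delta^2\le\pi=O(\Delta)$ for small $\Delta$. Hence Taylor remainders of size $o(\Delta^2)$ are $o(\pi)$.

In Case I, $L$ decreases by $\pi+o(\pi)$, and $v(x+s)\le V/2+O(\Delta)$.

In Case II we have $\|\tilde g\|>\epsilon$, so $\pi\ge\frac12\epsilon\Delta$ for small $\Delta$. Moreover, $\tilde g^Ts\le\tilde g^Td$ and $a^Ts\le-\Delta\|a\|$. Thus $L$ decreases by at least $\pi-O(\Delta^2)$, and $v$ decreases when $\Delta$ is small.

In Case III we have $a^Td=0$ and $\nu=O(\Delta^2+\pi)=O(\pi)$. Replacing $s$ by $d$ in a second-order term therefore changes it by $O(\Delta\pi)=o(\pi)$. By (2.5), $\nu\|a\|^2\ge\zeta$ and $-\nu\tilde g^Ta\le\sigma\zeta$. Consequently,

$$
v(x+s)-v(x)\le-\zeta+\tfrac12d^T\nabla^2v\,d+o(\pi)=-\frac{\pi}{2(1+\sigma)}+o(\pi)
$$

and

$$
L(x+s,\lambda)-L(x,\lambda)\le\tilde g^Td+\tfrac12d^T\nabla^2L(x,\lambda)d+\sigma\zeta+o(\pi)
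=-\pi+\frac{\sigma\pi}{2(1+\sigma)}+o(\pi).
$$

Since $\eta<\frac12$ and $v(x)\le V$, condition (2.6) holds in all three cases for small $\Delta$. □

**Lemma 3.3.** *For every $\xi>0$ there is $b>0$ such that each $c$-type iteration with $\|a_k\|\ge\xi$ ends after finitely many reductions of $\Delta$, with $v_k-v_{k+1}\ge b$.*

*Proof.* By Assumption A and (3.1), there is $M>0$ such that, for $\Delta\le\Delta_{\max}$,

$$
|v(x_k+s_k)-m_k(s_k)|\le M\Delta^2,\qquad m_k(0)-m_k(s_k)\ge\tfrac12\xi\min\{\Delta,\xi/M\}.
$$

So (2.8) holds whenever $\Delta\le\hat\Delta:=(1-\eta)\xi/(2M)$. The accepted radius is at least $\min\{\Delta_{\min},\gamma\hat\Delta\}$, and the claim follows from (2.8). □

A $c$-type step with $v_k=0$ is accepted at once. Lemma 3.2 with $\bar x=x_k$ and Lemma 3.3 therefore show that every iteration ends after finitely many trials.

## 4. Global Convergence

If Algorithm 2.1 stops, it has found an infeasible stationary point. Suppose from now on that it does not stop. Let $\mathcal C$ be the set of indices of $c$-type iterations, and let $\bar V=\lim_kV_k$.

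**Theorem 4.1.** *If $\mathcal C$ is finite, then every limit point of $\{x_k\}$ is an infeasible stationary point.*

*Proof.* For large $k$, both $\lambda_k=\lambda$ and $V_k=V$ are constant. The sequence $L(x_k,\lambda)$ is then nonincreasing and bounded below. Suppose that a limit point $\bar x$ is not an infeasible stationary point, and apply Lemma 3.2. For large $k$ with $x_k\in U$, the accepted radius is at least $\Delta'=\min\{\Delta_{\min},\gamma\bar\Delta\}$. Since $\pi_k$ is nondecreasing in the radius, $L$ decreases by at least $\frac12\eta\epsilon(\Delta')^2$ infinitely often. This is impossible. □

**Theorem 4.2.** *If $\mathcal C$ is infinite and $\bar V>0$, then every limit point of $\{x_k\}_{k\in\mathcal C}$ is an infeasible stationary point.*

*Proof.* We argue as in [18]. For large $k\in\mathcal C$ we have $V_{k+1}>\beta_1V_k$, so (2.9) gives

$$
V_k-V_{k+1}=(V_k-v_k)+(1-\beta_2)(v_k-v_{k+1}).
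$$

Both terms on the right are nonnegative, and their sum tends to zero. Hence $v_k\to\bar V$ and $v_k-v_{k+1}\to0$ along $\mathcal C$. Lemma 3.3 then gives $a_k\to0$ along $\mathcal C$. □

The case $\bar V=0$ requires a constraint qualification. For a feasible point $x^*$ and $\mu\in\mathbb R^m$, put

$$
K=\ker A(x^*)^T,\qquad r=m-\operatorname{rank}A(x^*),\qquad Q_\mu=\sum_{i=1}^m\mu_i\nabla^2c_i(x^*).
$$

Then $\dim K=n-m+r$. For a symmetric matrix $Q$, let $\operatorname{ind}Q$ be the largest dimension of a subspace of $K$ on which $Q$ is negative definite.

**Definition 4.1.** A sequence of infeasible points $x_k\to x^*$ is *abnormal with direction $\mu$* if

$$
c(x_k)/\|c(x_k)\|\to\mu\qquad\text{and}\qquad A(x^*)\mu=0.
$$

We say that **CCQ** holds at $x^*$ if every such sequence has a subsequence along which there are vectors $d_k\to\bar d$ and numbers $t_k$ with

$$
A(x_k)^Td_k=t_k\mu+o\big(\|c(x_k)\|^{1/2}\big),\qquad \bar d^{\,T}Q_\mu\bar d<0. \tag{4.1}
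$$

We say that **strict CCQ** holds if the vectors can always be chosen with $A(x_k)^Td_k=0$.

The absence of abnormal sequences is the Polyak–Łojasiewicz form of the error bound studied in [4]. CCQ permits such sequences, provided that they come with a direction of negative curvature. The next two lemmas give sufficient conditions. Part (i) of the first is known [4], and we include its short proof.

**Lemma 4.1.** *Let $c$ be $C^2$ and $c(x^*)=0$.*

*(i) If $\operatorname{dist}(x,c^{-1}(0))\le\kappa\|c(x)\|$ near $x^*$ for some $\kappa>0$, then strict CCQ holds.*

*(ii) If $\operatorname{ind}Q_\mu\ge r$ for every $\mu\ne0$ with $A(x^*)\mu=0$, then CCQ holds.*

*(iii) If $\operatorname{ind}Q_\mu\ge r+1$ for every such $\mu$, then strict CCQ holds.*

*Proof.* (i) Let $x\to x^*$ through infeasible points, let $y$ be a feasible point nearest to $x$, and put $u=c(x)/\|c(x)\|$. Multiplying

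$$
0=c(x)+A(x)^T(y-x)+o(\|y-x\|)
$$

by $u^T$ gives $1\le\kappa(\|A(x)u\|+o(1))$. So there is no abnormal sequence.

(ii) Take an abnormal sequence with direction $\mu$. Then $\dim K\ge r\ge1$, so $n\ge m$. The space $\{d:A(x_k)^Td\in\mathbb R\mu\}$ contains a subspace $S_k$ of dimension $n-m+1$. Along a subsequence, orthonormal bases of $S_k$ converge to a basis of a subspace $S$.

For $d\in S$, the vector $A(x^*)^Td$ is both parallel and orthogonal to $\mu$. Hence $S\subset K$, and $S$ has codimension $r-1$ in $K$. Since $\operatorname{ind}Q_\mu\ge r$, some $\bar d\in S$ satisfies $\bar d^{\,T}Q_\mu\bar d<0$. It is a limit of vectors $d_k\in S_k$.

(iii) Repeat the argument with subspaces $S_k\subset\ker A(x_k)^T$ of dimension $n-m$. Their limit has codimension $r$ in $K$. □

Expanding $\mu^Tc$ to second order shows that every tangent vector $d$ of the feasible set satisfies

$$
d\in K,\qquad d^TQ_\mu d=0\quad\text{whenever }A(x^*)\mu=0. \tag{4.2}
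$$

Thus, if (ii) or (iii) applies with $r\ge1$, the tangent cone is smaller than $K$. The Abadie condition and the error bound then both fail.

**Lemma 4.2.** *Let $c=(c^0,c^1,\dots,c^N)$ be $C^2$. Let $G=(G^0,G^1,\dots,G^N)$ be a $C^2$ map such that $G(x^*)=0$ and $G'(x^*)$ is surjective. Suppose that, near $x^*$,*

$$
c^0(x)=M(x)G^0(x),\qquad c^j(x)=\Gamma_j(G^j(x))\quad(1\le j\le N).
$$

*Here $M$ is a $C^1$ matrix function with full column rank at $x^*$, and each $\Gamma_j$ is a $C^2$ map that vanishes at $0$ and satisfies CCQ there. The block $c^0$ may be absent. Then $c$ satisfies CCQ at $x^*$.*

*Proof.* Take an abnormal sequence with direction $\mu=(\mu^0,\dots,\mu^N)$, and put $\theta_k=\|c(x_k)\|$. Surjectivity of $G'(x^*)$ and $A(x^*)\mu=0$ give

$$
M(x^*)^T\mu^0=0,\qquad \Gamma_j'(0)^T\mu^j=0\quad(j\ge1).
$$

The rank assumption gives $G^0(x_k)=O(\theta_k)$, so $\mu^0\in\operatorname{range}M(x^*)$. Hence $\mu^0=0$. With $J=\{j:\mu^j\ne0\}$ and $Q^j=\nabla^2\big((\mu^j)^T\Gamma_j\big)(0)$, the chain rule yields

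$$
Q_\mu=\sum_{j\in J}(G^j)'(x^*)^T\,Q^j\,(G^j)'(x^*). \tag{4.3}
$$

For $j\in J$, the sequence $G^j(x_k)$ is abnormal for $\Gamma_j$, with direction $\mu^j/\|\mu^j\|$. Along a common subsequence we therefore find $d_k^j\to\bar d^j$ and $t_k^j$ with

$$
\Gamma_j'(G^j(x_k))d_k^j=t_k^j\mu^j+o(\theta_k^{1/2}),\qquad (\bar d^j)^TQ^j\bar d^j<0.
$$

Let $t_k=\min_{j\in J}|t_k^j|$. If $t_k>0$, set $w_k^j=t_k/t_k^j$. If $t_k=0$, set $w_k^j=1$ for one index with $t_k^j=0$, and $w_k^j=0$ for the others. In both cases $w_k^jt_k^j=t_k$ and $\max_j|w_k^j|=1$. Pass to a subsequence along which the weights converge.

Let $d_k$ be the least-norm solution of

$$
(G^j)'(x_k)d_k=w_k^jd_k^j\quad(j\in J),\qquad (G^j)'(x_k)d_k=0\quad(j\notin J).
$$

Then $d_k$ converges to some $\bar d$. Since $(c^0)'(x_k)d_k=O(\|G^0(x_k)\|)=O(\theta_k)$, the first relation in (4.1) holds. At least one limiting weight is nonzero, so (4.3) gives $\bar d^{\,T}Q_\mu\bar d<0$. □

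We call the data *subanalytic near $x^*$* if the graph of $(f,c)$ over some closed ball centered at $x^*$ is subanalytic. Real analytic data and semialgebraic data have this property. A compact subanalytic set is globally subanalytic, and we use three classical facts about this class [12, 13].

- **(S1)** It contains the semialgebraic sets and is closed under Boolean operations, products and projections. In particular, it is preserved by definitions that involve derivatives and quantifiers over real variables.
- **(S2)** If $z$ is in the closure of a globally subanalytic set $S$, there is a continuous globally subanalytic curve $(0,1)\to S$ that tends to $z$ at $0$.
- **(S3)** A bounded globally subanalytic function of $\tau>0$ is, for small $\tau$, a convergent power series in $\tau^{1/p}$ for some positive integer $p$.

The next lemma is the core of the analysis. It does not refer to Algorithm 2.1.

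**Lemma 4.3.** *Let $f$ and $c$ be $C^2$, and let $x_k\to x^*$ with $c(x^*)=0$. Let $\{\lambda_k\}$ be bounded and $\sigma_k>0$. Suppose that, for some constant $C$, the quantities (2.2) satisfy*

$$
\|e_k\|\le C\Big(\|c_k\|+\frac1{\sigma_k}\Big),\qquad
d^TH_kd\ge-C\Big(\|c_k\|+\frac1{\sigma_k}\Big)\|d\|^2\quad\text{for all }d\perp a_k. \tag{4.4}
$$

*Assume one of the following:*

*(a) strict CCQ holds at $x^*$;*

*(b) the data are subanalytic near $x^*$ and CCQ holds at $x^*$.*

*Then $\{\sigma_kc_k\}$ is bounded.*

*Proof.* Write $\theta=\|c\|$, $u=c/\theta$ and $\rho=\sigma\theta$. At an infeasible point,

$$
e=g-A\lambda+\rho Au,\qquad H=\nabla^2L(x,\lambda)+\rho\sum_iu_i\nabla^2c_i(x)+\sigma AA^T. \tag{4.5}
$$

Suppose that $\rho_k\to\infty$ along a subsequence. Then $\sigma_k\to\infty$ and eventually $1/\sigma_k\le\theta_k$, so these points satisfy

$$
\|e\|\le2C\theta,\qquad d^THd\ge-2C\theta\|d\|^2\quad\text{for all }d\perp a. \tag{4.6}
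$$

(a) We may assume that $u_k\to\mu$. By (4.5), $\rho_kA_ku_k$ is bounded, so $A(x^*)\mu=0$. Let $d_k\to\bar d$ be given by strict CCQ. Then $d_k\perp a_k$ and

$$
d_k^TH_kd_k/\rho_k\to\bar d^{\,T}Q_\mu\bar d<0,
$$

which contradicts (4.6).

(b) The directions in (4.1) now meet the large positive term $\sigma AA^T$ of the Hessian. We shall offset this term by means of the tangent to a curve of points satisfying (4.6).

*Step 1. Passing to a curve.* We may assume that $\lambda_k\to\bar\lambda$. Let $S$ be the set of all $(x,\lambda,\tau,y)$ such that $x$ lies in a small closed ball about $x^*$,

$$
\tau>0,\qquad y\,\|c(x)\|=\tau,
$$

and (4.6) holds with $\sigma=1/\tau$. By (S1), $S$ is globally subanalytic. It contains $(x_k,\lambda_k,1/\sigma_k,1/\rho_k)$ for large $k$, so its closure contains $(x^*,\bar\lambda,0,0)$.

Take a curve in $S$ that tends to this point, as in (S2). Its $\tau$-coordinate is positive and tends to zero. By (S3) this coordinate is strictly monotone near the endpoint, so we may use it as the parameter. We obtain globally subanalytic functions $x(\tau)\to x^*$ and $\lambda(\tau)\to\bar\lambda$ that satisfy (4.6) with $\sigma=1/\tau$, and for which $\rho=\theta/\tau\to\infty$ as $\tau\downarrow0$.

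*Step 2. Differentiating along the curve.* Let a dot denote the operator $\tau\,\mathrm d/\mathrm d\tau$. By (S3),

$$
c(x(\tau))=\tau^\alpha(\bar c+o(1)),\qquad \bar c\ne0.
$$

Since $\theta\to0$ and $\theta/\tau\to\infty$, we have

$$
0<\alpha<1. \tag{4.7}
$$

Also $u\to\mu:=\bar c/\|\bar c\|$, and $A(x^*)\mu=0$ by (4.5).

We differentiate the series in (S3) term by term. This gives $\dot x\to0$, $\dot\lambda\to0$, $\|\dot e\|=O(\|e\|)=O(\theta)$, and

$$
A^T\dot x=\dot c=\alpha c+o(\theta),\qquad a^T\dot x=c^T\dot c=(\alpha+o(1))\theta^2. \tag{4.8}
$$

Since $\dot\sigma=-\sigma$, differentiating $e=g-A\lambda+\sigma a$ gives

$$
H\dot x=\sigma a+A\dot\lambda+\dot e. \tag{4.9}
$$

*Step 3. A direction that violates (4.6).* For $\tau_k\downarrow0$, the sequence $x(\tau_k)$ is abnormal with direction $\mu$. Take a subsequence, vectors $d_k\to\bar d$ and numbers $t_k$ as in (4.1), and omit the index $k$. Put

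$$
z=A^Td,\qquad \omega=u^Tz,\qquad E=\rho+\sigma t^2.
$$

Then $E\to\infty$, while $z$ and $\omega$ are bounded. We have $z=t\mu+o(\theta^{1/2})$, $u\to\mu$ and $2\sigma|t|\theta^{1/2}\le E$. Therefore

$$
\sigma\|z\|^2=\sigma t^2+o(E),\qquad \sigma\omega^2=\sigma t^2+o(E),\qquad
\frac{\omega^2}{\theta}\le\frac{\|z\|^2}{\theta}=\frac{\sigma\|z\|^2}{\rho}=o(E). \tag{4.10}
$$

Using $a^Td=\theta\omega$ and (4.8), define

$$
\xi=\frac{a^Td}{a^T\dot x}=\Big(\frac1\alpha+o(1)\Big)\frac{\omega}{\theta},\qquad p=d-\xi\dot x.
$$

Then $p\perp a$. From (4.5) and (4.8)–(4.10) we obtain

$$
\begin{aligned}
d^THd&=\rho\,\bar d^{\,T}Q_\mu\bar d+\sigma t^2+o(E),\\
\xi\,d^TH\dot x&=\xi\sigma\theta\omega+O(\|z\|^2/\theta)+O(|\omega|)=\sigma t^2/\alpha+o(E),\\
\xi^2\,\dot x^TH\dot x&=\xi^2\sigma\,a^T\dot x+O(\xi^2\theta)=\sigma t^2/\alpha+o(E).
\end{aligned}
$$

Consequently,

$$
p^THp=\rho\,\bar d^{\,T}Q_\mu\bar d-\Big(\frac1\alpha-1\Big)\sigma t^2+o(E).
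$$

By (4.1) and (4.7), there is $\kappa>0$ such that $p^THp\le-\kappa E$ for large $k$. On the other hand,

$$
\theta\|p\|^2=O(\theta+\omega^2/\theta)=o(E),
$$

so (4.6) gives $p^THp\ge-o(E)$. This contradiction proves the lemma. □

We can now prove the main result.

**Theorem 4.3.** *Let Assumption A hold, and suppose that $\mathcal C$ is infinite and $\bar V=0$. Let $x_k\to x^*$ along an infinite set $\mathcal K\subset\mathcal C$. Then $x^*$ is feasible. Assume in addition that either*

*(a) strict CCQ holds at $x^*$, or*

*(b) the data are subanalytic near $x^*$ and CCQ holds at $x^*$.*

*Then $\{\hat\lambda_k\}_{k\in\mathcal K}$ is bounded, and each of its limit points $\lambda^*$ satisfies*

$$
g(x^*)=A(x^*)\lambda^*,\qquad \operatorname{ind}\nabla^2L(x^*,\lambda^*)\le r.
$$

*In particular, $x^*$ is a KKT point.*

*Proof.* Feasibility follows from $v_k\le V_k$.

The test (2.3) fails in Case II, so every $k\in\mathcal C$ belongs to Case I or Case III. If $\sigma_k>0$, we are in Case III, with $e_k\perp a_k$ and $\|c_k\|^2=2v_k>V_k$. Thus (2.3) implies (4.4) with $C=\delta$. If $\sigma_k=0$, then $\hat\lambda_k=\lambda_k\in\Lambda$. Lemma 4.3 now shows that $\{\hat\lambda_k\}_{k\in\mathcal K}$ is bounded.

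In Case III, the component of $e_k$ along $a_k$ has norm at most $\epsilon_k$. Hence $\|e_k\|\le2\epsilon_k\to0$ along $\mathcal C$, and (2.2) gives $g(x^*)=A(x^*)\lambda^*$.

Finally, $\ker A_k^T\subset T_k$, so (2.2) and (2.3) give

$$
d^T\nabla^2L(x_k,\hat\lambda_k)d\ge-\epsilon_k\|d\|^2\qquad\text{for all }d\in\ker A_k^T.
$$

If $n>m$, take a limit of $(n-m)$-dimensional subspaces of these kernels, along indices for which $\hat\lambda_k\to\lambda^*$. The limit has codimension $r$ in $K$, and $\nabla^2L(x^*,\lambda^*)$ is positive semidefinite on it. If $n\le m$, then $\dim K\le r$. In both cases the index is at most $r$. □

The index bound is the second-order necessary condition of [9]. Under LICQ it says that the Hessian of the Lagrangian is positive semidefinite on $K$.

**Corollary 4.1.** *Suppose that $\bar V=0$. Let $x^*$ be a limit point of $\{x_k\}_{k\in\mathcal C}$ near which the data are subanalytic. If $x^*$ is not a KKT point, then the error bound fails at $x^*$, and there is $\mu\ne0$ with*

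$$
A(x^*)\mu=0,\qquad \operatorname{ind}Q_\mu\le r-1.
$$

*If, moreover, $r=1$ and the quadratic form $Q_\mu$ is nondegenerate on $K$, then $x^*$ is an isolated feasible point, and hence a local minimizer.*

*Proof.* The first assertion follows from Theorem 4.3 and Lemma 4.1. Under the additional hypothesis, $Q_\mu$ is positive definite on $K$. By (4.2) the tangent cone is $\{0\}$, so $x^*$ is isolated. □

Lemma 4.3 also applies to the usual AL function for inequality constraints. Consider the program with complementarity constraints

$$
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad b(x)\ge0,\quad \varphi_i(x)\ge0,\quad \psi_i(x)\ge0,\quad -\varphi_i(x)\psi_i(x)\ge0\quad(1\le i\le l). \tag{4.11}
$$

MPCC-LICQ at a feasible point means that the gradients of those components of $h,b,\varphi,\psi$ that vanish there are linearly independent. The KKT points of (4.11) are its strongly stationary points [14].

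List all constraint functions of (4.11) as $c_i$. Given $(x_k,\lambda_k,\sigma_k)$, let $J_k$ consist of the equalities and of those inequalities for which $\lambda_{k,i}-\sigma_kc_i(x_k)\ge0$. Form $e_k$ and $H_k$ by (2.2) from the constraints in $J_k$. These are the gradient and a generalized Hessian of the Powell–Hestenes–Rockafellar AL function.

**Corollary 4.2.** *Let $x^*$ be a feasible point of (4.11) that satisfies MPCC-LICQ, and let all functions be $C^2$ and subanalytic near $x^*$. Suppose that $x_k\to x^*$, $\sigma_k\to\infty$, $\{\lambda_k\}$ is bounded, and*

$$
\|e_k\|\le C/\sigma_k,\qquad \lambda_{\min}(H_k)\ge-C/\sigma_k.
$$

*Then $x^*$ is strongly stationary.*

*Proof.* Pass to a subsequence with $J_k=J$. Every constraint in $J$ is active at $x^*$. If $J$ is empty, then $g(x^*)=0$ and we are done. Otherwise we apply Lemma 4.2 to the system $c_J$, as follows.

Put the components of $h$ and $b$ that belong to $J$ into both $c^0$ and $G^0$. Next consider a pair $(\varphi_i,\psi_i)$ that contributes a constraint to $J$.

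If only one member vanishes at $x^*$, say $\varphi_i$, then the contribution is $\varphi_i$ times a nonempty subvector of $(1,-\psi_i)$. Put this contribution into $c^0$, and put $\varphi_i$ into $G^0$.

If both members vanish, form a block $G^j=(\varphi_i,\psi_i)$. Then $\Gamma_j(s,t)$ is a nonempty subvector of $(s,t,-st)$. Each such subvector satisfies the error bound, except for $-st$ alone, which satisfies Lemma 4.1(ii).

MPCC-LICQ makes $G'(x^*)$ surjective, so $c_J$ satisfies CCQ. By Lemma 4.3, the multipliers $\lambda_{k,i}-\sigma_kc_i(x_k)$, $i\in J$, are bounded. Those of the inequalities are nonnegative. Any limit, extended by zero outside $J$, is a KKT multiplier. □

## 5. Examples

The examples in this section are worked by hand, and no numerical experiments are reported. The first illustrates Theorem 4.3. The others show which hypotheses cannot be relaxed.

**Example 5.1 (Switching and orthogonality constraints).** Consider the constraints

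$$
h(x)=0,\qquad \varphi_i(x)\psi_i(x)=0\quad(1\le i\le l).
$$

Suppose that the gradients of those components of $h,\varphi,\psi$ that vanish at a feasible point $x^*$ are linearly independent. Lemmas 4.1(ii) and 4.2 show that CCQ holds at $x^*$, however many pairs have two vanishing members.

Problem (1.1) is of this form, has polynomial data, and has no infeasible stationary point. Thus, in every bounded run of Algorithm 2.1, the set $\mathcal C$ is infinite and each limit point of $\{x_k\}_{k\in\mathcal C}$ is one of the solutions $(1,0)$ and $(0,1)$.

For the single constraint $y^Tz=0$ with $y,z\in\mathbb R^p$ and $p\ge2$, the origin has $r=1$ and $\operatorname{ind}Q_{\pm1}=p$. Strict CCQ holds although the error bound fails, so Theorem 4.3 applies with any $C^2$ objective.

**Example 5.2 (Optimality at corank one).** Let $x^*=0$, $r=1$ and $K\ne\{0\}$, and let $\mu$ be a unit vector with $A(0)\mu=0$. The condition of Lemma 4.1(ii) says that $Q_\mu$ is indefinite on $K$. Suppose that it fails. After a change of sign, $Q_\mu$ is positive semidefinite on $K$.

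Let $c^{[2]}$ be the second-order Taylor polynomial of $c$ at $0$, and define

$$
\tilde c(x)=c^{[2]}(x)+M\|x\|^3\mu,\qquad M>\|Q_\mu\|.
$$

This map is $C^2$ and semialgebraic, and it agrees with $c$ to second order at $0$. If $\tilde c(x)=0$, then the component along $\mu$ gives

$$
\tfrac12x^TQ_\mu x+M\|x\|^3=0,
$$

so $\|x\|\le1$. The component orthogonal to $\mu$ gives $\|A(0)^Tx\|\le C_1\|x\|^2$. Hence $\operatorname{dist}(x,K)\le C_2\|x\|^2$ and $x^TQ_\mu x\ge-C_3\|x\|^3$, with constants independent of $M$. For large $M$, the origin is therefore the only feasible point.

For $f(x)=d^Tx$ with $0\ne d\in K$, the origin solves the problem but is not a KKT point. So when $r=1$ and $K\neq\{0\}$, no condition on the first two derivatives of $c$ at $x^*$ that is weaker than indefiniteness can be a constraint qualification. When $K=\{0\}$, the KKT conditions hold for every objective.

**Example 5.3 (The order of the tolerance).** Let $f=-x_1$, $c=x_1x_2$ and $\lambda=0$. CCQ holds at the origin, which is not a KKT point. For $\theta,y\in(0,1)$, take $x=(\theta/y,\,y)$ and $\sigma=1/(\theta y)$. Then

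$$
c(x)=\theta,\qquad e=(0,\ \theta/y^2)^T,\qquad d^THd=\sigma(yd_1+2x_1d_2)^2-\frac{3\theta}{y^3}d_2^2.
$$

Let $w(\theta)\to\infty$ as $\theta\to0$, however slowly, and set

$$
y=\max\{\theta^{1/4},\,(3/w(\theta))^{1/3}\}.
$$

Then $x\to0$ and $\sigma c(x)\to\infty$, while both residuals tend to zero and are at most $w(\theta)\theta$. Thus the constant $C$ in (4.4) cannot be replaced by any factor that tends to infinity as the violation tends to zero, even for polynomial data.

**Example 5.4 (Subanalyticity).** Let $c=x_1x_2$, $\lambda=0$ and

$$
f=-x_1+\exp(-1/x_2^2)\sin^2(1/x_2),
$$

where the last term is taken to be zero at $x_2=0$. The data are $C^\infty$, and each point $(0,1/(k\pi))$ is a strict local minimizer of (2.1).

As $\sigma\to\infty$, the minimizers of $f+\sigma v$ over a small closed ball about this point converge to it. Hence there are $\sigma_k\to\infty$ and unconstrained local minimizers of $f+\sigma_kv$ that converge to the origin. They satisfy (4.4) with $C=0$. CCQ holds at the origin, but the origin is not a KKT point, so $\{\sigma_kc_k\}$ is unbounded. Infinite differentiability therefore cannot replace subanalyticity in Lemma 4.3(b).

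Examples 5.3 and 5.4 concern the hypotheses of Lemma 4.3. We do not claim that Algorithm 2.1 generates these sequences.
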